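# Content Addressable Memory Without Positive Correlation: A Gap Theorem for Finite Lattice Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—**The antiphon retrieves $k$ superposed random patterns from a distorted and noisy message, provided that the distortion is positively correlated with each pattern. We remove this hypothesis by letting each hidden node read several patterns. For fixed $k$ and i.i.d. entries of any law, we find the exact exponential capacity of such networks. Our main result concerns entries with any fixed law on finitely many integers. For every nonconstant distortion and every i.i.d. additive noise, nodes reading $O(k^{0.525})$ patterns suffice, except for an explicit family of periodic distortions, which require all $k$. This extends a theorem of Shpilka and Tal from the fair coin to all finite lattice laws.

## I. Introduction

Let $A=[a^1,..,a^m]\in\mathbb R^{n\times m}$ be a matrix of stored patterns, whose entries are independent copies of a variable $a$. An excitation $\xi\in\{0,1\}^m$ is drawn uniformly among the vectors with $k$ ones, and the indices $l$ with $\xi_l=1$ are called *active*. We observe

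$$y=G(A\xi)+R,$$

where the measurable function $G$ acts on each component, and the noise $R$ has i.i.d. components. The variables $A$, $\xi$ and $R$ are independent. An inference rule returns $\xi^*$, and its error probability is $P_e=P(\xi^*\ne\xi)$. A typical component of $y$ is written $Y=G(S_k)+R_1$, where $S_j=a_1+..+a_j$ is a sum of independent copies of $a$.

Mazza [11] studied this model for Whittle's *antiphon* [18], which sets $\xi_l^*=1$ when $\langle a^l,y\rangle>sn$. His Theorem 1 states, for fixed $k$ and under second moment assumptions, that $P_e=O(m/n)$ for a suitable $s$ when

$$\mathrm{Cov}(a_1,G(S_k))>0, \tag{I.1}$$

and that no $s$ is consistent otherwise. Later analyses of correlation rules allow exponentially many patterns, notably for Gaussian entries ([10], [14]), but still need a nonvanishing correlation.

When (I.1) fails, one can test several patterns together. Let $r$ be the least $j$ such that $Y$ is not independent of $(a_1,..,a_j)$. Joshi, Misiakiewicz and Srebro [5] showed that an exponent of this kind governs support recovery by statistical queries. A network built on such tests has about $m^r$ nodes, against $m^k$ for exhaustive search. The problem is therefore to bound $r$ *for all* $G$.

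For the fair coin, this is the problem of learning symmetric juntas. Parity has $r=k$. For the other nonconstant Boolean functions, the successive bounds were about $2k/3$ [12], then $O(k/\log k)$ [7], and then $O(\Gamma(k)+\sqrt k)$, due to Shpilka and Tal [16]. Here $\Gamma(x)$ is the largest difference $\ell'-\ell$ between consecutive primes with $\ell\le x$, and $\Gamma(x)=O(x^{0.525})$ by Baker, Harman and Pintz [1]. Sun and Wang [17] recently obtained $O(k^{1/3}\log^{2/3}k)$ for balanced functions of fair coins. A random perturbation of the bias makes the problem easy ([12], [2]), but gives no information on a prescribed law. For a general prescribed law, or even for the uniform law on $\{-1,0,1\}$, we know of no published bound $r=o(k)$.

Section II computes the capacity of the networks. Section III contains the main result: for every finite lattice law, $r=O(\Gamma(k))$ outside an explicit periodic family. Section IV isolates the arithmetic statement behind it, and the proofs are in the Appendix.

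## II. Antiphons of higher order

Let $1\le\rho\le k$. An *antiphon of order* $\rho$ is given by a measurable test $\Phi$ with values in $\{0,1\}$, which may depend on $n$, $m$ and the model. It has one hidden node for each tuple $l_1<..<l_\rho$, and this node fires when $\Phi(y,a^{l_1},..,a^{l_\rho})=1$. The output is $\xi^*_l=1$ if and only if $l$ belongs to a tuple that fires. The rule of [11] has order one.

Let $I_j\in[0,\infty]$ be the mutual information, in nats, between $(a_1,..,a_j)$ and $Y$. Thus $r=\min\{j:I_j>0\}$.

**Theorem 1** *Fix $1\le\rho\le k$, the function $G$, and arbitrary laws for $a$ and $R_1$. Let $m=m(n)\geq k$ and $n\to\infty$.*

*(a) If $\limsup n^{-1}\log m<I_\rho/\rho$, there are antiphons of order $\rho$ with $P_e\to0$.*

*(b) If $\liminf n^{-1}\log m>I_\rho/\rho$, or if $I_\rho=0$ and $m\to\infty$, then $P_e\to1$ for every sequence of antiphons of order $\rho$.*

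Under the assumptions of [11], (I.1) implies $I_1>0$. A suitable test of order one then replaces the memory size $m=o(n)$ by $m=e^{cn}$, for any $c<I_1$. The rates for $\rho=1$ and $\rho=k$ are the classical ones for separate and joint testing in screening experiments ([9], [8], see also [15]). Theorem 1 interpolates between them by standard information-theoretic arguments. It identifies $r$ as the least order at which a memory of growing size works.

## III. Lattice patterns

Assume now that $a$ is nonconstant and takes finitely many values in an arithmetic progression. After an affine change, which is absorbed in $G$, its support is a set $K$ with $\{0,d\}\subset K\subset\{0,..,d\}$ and $\gcd K=1$. Put

$$\varphi(x)=\sum_{i=0}^d\pi_ix^i,\qquad \pi_i=P(a=i).$$

The $\pi_i$ need not be rational. Let $q$ be the least common multiple of the integers $s$ such that the $s$th cyclotomic polynomial divides $\varphi$, with $q=1$ if there are none.

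We call $G$ *parity-like* if it agrees, on the support of $S_k$, with a $q$-periodic function $\tilde G:\mathbb Z\to\mathbb R$ such that the law of $\tilde G(j+a)$ is the same for all $j\in\mathbb Z$. Up to a renaming of their values, these functions $\tilde G$ form a finite list which does not depend on $k$.

**Theorem 2** *For every finite lattice law as above, there is a constant $C$, depending only on this law, with the following property. Let $k\ge2$, let $G$ be nonconstant on the support of $S_k$, and let the law of $R_1$ be arbitrary.*

*(a) If $G$ is not parity-like, then*

$$r\le 7d^2\,\Gamma(k)+C=O(k^{0.525}). \tag{III.1}$$

*For fixed $k$, there are antiphons of order $r$ with $P_e\to0$ whenever $m\le e^{cn}$ and $0<c<I_r/r$.*

*(b) If $G$ is parity-like, then $r=k$. For fixed $k$, antiphons of order less than $k$ have $P_e\to1$ as $n,m\to\infty$.*

*If $\varphi$ has no cyclotomic factor, only case (a) occurs.*

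*Illustrations:* No distortion has its order strictly between the bound (III.1) and $k$. For the fair coin, $q=2$, and we recover the theorem of [16] without the term $\sqrt k$. In that special case the unconditional exponent is unchanged, and [17] is stronger for balanced functions. Under Cramér's conjecture on prime gaps, (III.1) becomes $O(\log^2k)$ for every finite lattice law.

Order one does not always suffice in case (a). Let $a$ be Bernoulli with parameter $p\neq1/2$, let $kp$ be an integer, and let $G$ be the indicator of $\{kp\}$. Then $P(a_1=1\mid S_k=kp)=p$, so $r\ge2$.

**Example 1 (Ternary synapses)** *Let $P(a=1)=P(a=-1)=p/2$ and $P(a=0)=1-p$, with $0<p<1$. Then $\varphi$ is proportional to $x^2+2p^{-1}(1-p)x+1$, which has a cyclotomic factor only for $p=1/2$ and $p=2/3$. The parity-like distortions are the functions of $S_k$ modulo $2$ in the first case, and modulo $3$ in the second. For every other $p$, (III.1) holds for all nonconstant $G$.*

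**Example 2 (The lattice assumption is needed)** *Let $a$ be uniform on $\{0,1,\sqrt2,\sqrt2+\sqrt3\}$, and let $k$ be odd. An entry consists of a type, which tells whether $\sqrt2$ is present, and an independent fair bit. The sum $S_k$ determines the number of entries of each type and the sum of the bits within each type. Let $G(S_k)$ be the parity of the bits of the majority type. Given all the types and fewer than $(k+1)/2$ bits, this parity is fair. It is determined when $(k+1)/2$ entries equal $0$. Hence, without noise, $r=(k+1)/2$.*

*An application to learning:* When the probabilities are rational, the distortion need not be known and $k$ may grow with $m$.

**Corollary 1** *Fix a finite lattice law whose probabilities are rational with common denominator $w$. Let $G$ take values in $\{0,1\}$ and fall under Theorem 2(a). Let $y$ be obtained from $G(A\xi)$ by flipping each component independently with probability $\eta<1/2$. Knowing the law, $k$ and $\eta$, but not $G$, one can recover $\xi$ with probability at least $1-\delta$ from*

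$$n=O\big(w^{4k}(1-2\eta)^{-2}(k\log m+\log(1/\delta))\big)$$

*rows, in $n\,m^{O(k^{0.525})}$ arithmetic operations.*

## IV. Recurrences with few values

From now on, intervals are intervals of integers. A polynomial $B=\sum b_ix^i$ acts on a sequence $z$ by $(Bz)(j)=\sum b_iz(j+i)$. If $z$ is defined on $[0,L]$, then $Bz$ is defined on $[0,L-\deg B]$, and $Bz=0$ means that it vanishes on this whole range.

If $r>t$, the increments of the indicator of each level set of $G$ are annihilated by $\varphi^{k-t}$, up to boundary effects. This gives only about $dt$ equations in about $dk$ unknowns. The next lemma shows that they nevertheless force periodicity.

**Lemma 1** *Let $\varphi\in\mathbb C[x]$ have degree $d\ge1$ and $\varphi(0)\ne0$, and define $q$ as above. There is a constant $C_0=C_0(\varphi)$ with the following property. Let $N\ge0$, $L\ge2d$ and $\Gamma\ge\Gamma(L/d)$ be integers with*

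$$L-dN\ge7d^3\Gamma+C_0 .$$

*If $g:[0,L]\to\{-1,0,1\}$ satisfies $\varphi^Ng=0$, then $g$ is the restriction of a $q$-periodic sequence $\tilde g$ on $\mathbb Z$ with $\varphi\tilde g=0$.*

The proof borrows two ideas. Reducing modulo a prime near $N$, and lifting the congruence because the values are small, goes back to von zur Gathen and Roche [4] and is used in [7] and [16]. Combining dilated relations into a product of difference operators appears in Kari and Szabados [6].

These ideas give information only on a few short windows. The new step is a descent through the primes *below* $N$. Vanishing on the windows yields an exact relation for the next smaller prime, and this relation enlarges the windows.

## V. Concluding remark

For finite lattice laws, the sign of a covariance is no obstacle to retrieval, and only parity-like distortions require an order comparable to $k$. We do not claim that (III.1) is sharp, and we know of no fixed lattice law for which $r$ is unbounded in case (a). Example 2 shows that a classification for arbitrary finite supports would have to include intermediate orders.

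## VI. Appendix

**Proof of Theorem 1:** Let $\delta_j$ be the mutual information between $a_j$ and $(Y,a_1,..,a_{j-1})$. By exchangeability, $\delta_1\le..\le\delta_k$. By independence and the chain rule, $I_j=\delta_1+..+\delta_j$. Hence, for $1\le j\le\rho$,

$$I_j\le jI_\rho/\rho\le\delta_{\rho-j+1}+..+\delta_\rho. \tag{VI.1}$$

Condition on $\xi$, and let $\mu$ be the law of $(Y,a_1,..,a_\rho)$. A node whose indices are all active reads a sample of law $\mu^{\otimes n}$.

(a): Choose $c$ with $\limsup n^{-1}\log m<c<I_\rho/\rho$. Consider a node whose inactive indices occupy the set of positions $U\ne\emptyset$. It reads a sample of law $\mu_U^{\otimes n}$, where $\mu_U$ makes the entries in $U$ independent of the other variables. The relative entropy of $\mu$ with respect to $\mu_U$ is the right side of (VI.1) with $j=|U|$, so it exceeds $c|U|$.

By Stein's lemma [3], applied to a sufficiently fine finite partition, there are sets $E_U$ with $\mu^{\otimes n}(E_U)\to1$ and $\mu_U^{\otimes n}(E_U)\le e^{-nc|U|}$ for large $n$. Let $\Phi$ be the indicator of their intersection. Then

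$$P_e\le\binom k\rho\sum_{U\neq\emptyset}\mu^{\otimes n}(E_U^c)+k^\rho\sum_{U\neq\emptyset}(me^{-nc})^{|U|}\longrightarrow0 .$$

(b): Here $I_\rho<\infty$. Let $Q$ be the law of $y$ together with $\rho$ independent patterns, independent of $y$. Let $F=d\mu^{\otimes n}/dQ$, and let $F_U$ be its conditional expectation under $Q$ given $y$ and the patterns in positions $U$. By the law of large numbers, $n^{-1}\log F_U\to I_{|U|}$ in probability under $\mu^{\otimes n}$.

If $I_\rho=0$, then $F_U=1$ and we set $M=1$. Otherwise set $M=e^{nc}$, where $I_\rho/\rho<c<\liminf n^{-1}\log m$. In both cases $M/m\to0$, and by (VI.1) the set

$$E=\{F_U\le M^{|U|}\text{ for all }U\ne\emptyset\}$$

satisfies $\mu^{\otimes n}(E)\to1$. Put $W=\Phi\,1_EF$ and $\alpha(y)=\mathrm E_Q(W\mid y)$.

Form $\rho$ successive groups of $m'=\lfloor(m-k)/\rho\rfloor$ inactive indices. Let $Z$ be the average of $W$ over the tuples having one index in each group, so that $\mathrm E(Z\mid y)=\alpha(y)$.

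Given $y$ and the patterns in positions $U\neq\emptyset$, the expectation of $W$ is at most $F_U1_{\{F_U\le M^{|U|}\}}\le M^{|U|}$. Two tuples agreeing exactly in the positions $U$ therefore satisfy $\mathrm E(WW'\mid y)\le M^{|U|}\alpha(y)$. Such pairs form a fraction at most $(m')^{-|U|}$ of all pairs, and disjoint tuples are independent given $y$. Thus

$$\mathrm{Var}(Z\mid y)\le\epsilon\,\alpha(y),\qquad\epsilon:=(1+M/m')^\rho-1\longrightarrow0 .$$

Chebyshev's inequality gives $\alpha(y)P(Z=0\mid y)\le\epsilon$.

Correct retrieval requires that $Z=0$ and that some node with only active indices fires. These two events are independent given $y$. Each such node fires with conditional probability at most $\alpha(y)+\mu^{\otimes n}(E^c\mid y)$. Hence

$$1-P_e\le\binom k\rho\big(\epsilon+\mu^{\otimes n}(E^c)\big)\longrightarrow0 .\qquad\square$$

**Proof of Lemma 1:** We repeatedly use the following fact, valid over any field, which follows by running a recurrence in both directions.

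*Uniqueness.* Suppose that $B(0)\ne0$ and that $Bz$ vanishes on an interval $J$. If $z$ vanishes at $\deg B$ consecutive points of $J+[0,\deg B]$, then it vanishes on all of $J+[0,\deg B]$.

Write $\varphi=\sum\pi_ix^i$, and set

$$K=\{i:\pi_i\ne0\},\quad D=d(d+1)/2,\quad\omega=d^3\Gamma,\quad\varphi_\ell(x)=\varphi(x^\ell).$$

A sequence is *small* if its values are integers of modulus at most $2^D$.

*Step 1: Reduction modulo primes.* Let $\mathcal R\subset\mathbb C$ be the ring generated by the $\pi_i$ and by the inverses of all nonzero numbers $\sum\pi_ie_i$ with $e_i\in\mathbb Z$, $|e_i|\le2^D$. It is finitely generated, so by the Nullstellensatz it has a homomorphism into a number field. The images of the generators are integral outside finitely many primes. Hence there is a prime $\ell_*=\ell_*(\varphi)$ such that, for each prime $\ell\ge\ell_*$, the ring $\mathcal R$ has a homomorphism into a field of characteristic $\ell$.

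We denote this homomorphism by a bar. The inverted numbers, among them $\pi_0$ and $\pi_d$, have nonzero images. For a small sequence $z$, the Frobenius identity gives

$$(\bar\varphi^{\,\ell}\bar z)(j)=\sum_i\bar\pi_i^{\,\ell}\,\bar z(j+i\ell)=\Big(\overline{(\varphi_\ell z)(j)}\Big)^\ell .$$

Therefore

$$(\bar\varphi^{\,\ell}\bar z)(j)=0\iff(\varphi_\ell z)(j)=0. \tag{VI.2}$$

Take $C_0=2d\ell_*+3Dq$. Replacing $N$ by $\max(N,\ell_*)$, we may assume that $N\ge\ell_*$ and

$$T:=L-dN\ge7\omega+d\ell_*+3Dq. \tag{VI.3}$$

*Step 2: Elimination.* Let $\ell\le N+\Gamma$ be prime, and let $\ell=\ell_0<..<\ell_d$ be consecutive primes. Since $N+(d+1)\Gamma\le L/d$, their successive differences are at most $\Gamma$. Consider the Vandermonde determinant

$$V=\det\big(x^{i(\ell_s-\ell)}\big)_{0\le s,i\le d}=x^eB_\ell,\qquad B_\ell:=\prod_{s<s'}\big(x^{\ell_{s'}-\ell_s}-1\big).$$

Both $V$ and the cofactors $V_{si}$ have degree at most $Dd\Gamma\le\omega$. In particular, $0\le e\le\omega$ and $\deg B_\ell\le\omega$. Since $\varphi_{\ell_s}=\sum_ix^{i(\ell_s-\ell)}\pi_ix^{i\ell}$, Cramer's rule gives

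$$\pi_i\,x^{i\ell+e}B_\ell=\sum_sV_{si}\,\varphi_{\ell_s}. \tag{VI.4}$$

Define the windows

$$J_i(\ell)=[\,i\ell+\omega,\ L-(d-i)\ell-3\omega\,].$$

Each has $L-d\ell-4\omega+1>\omega$ points by (VI.3), and it grows when $\ell$ decreases.

Let $z$ be defined on $[0,L']$ with $L'\ge L-\omega$. Apply (VI.4) to $z$ at the points $0\le j\le L'-d\ell_d-\omega$. As $d\ell_d\le d\ell+\omega$, we obtain

$$\varphi_{\ell_0}z=0,\ ..,\ \varphi_{\ell_d}z=0\ \Longrightarrow\ B_\ell z\text{ vanishes on }J_i(\ell)\text{ for all }i\in K. \tag{VI.5}$$

*Step 3: The first windows.* Let $\lambda$ be the least prime with $\lambda\ge N$, so that $\lambda\le N+\Gamma$. For every prime $\ell\ge\lambda$ we have $\varphi^\ell g=0$, and hence $\varphi_\ell g=0$ by (VI.2). Put

$$u=B_\lambda g .$$

By (VI.5), $u$ vanishes on $J_i(\lambda)$ for all $i\in K$. The sequence $u$ is defined on $[0,L']$ with $L'\ge L-\omega$. It is small, because $B_\lambda$ is a product of $D$ binomials. It also satisfies $\varphi^Nu=0$, so $\varphi_\ell u=0$ for every prime $\ell\ge\lambda$.

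*Step 4: Descent.* We claim that, for every prime $\ell\in[\ell_*,\lambda]$,

$$\varphi_\ell u=0,\quad\text{and}\quad u\text{ vanishes on }J_i(\ell)\text{ for all }i\in K. \tag{VI.6}$$

Step 3 gives the case $\ell=\lambda$. Let $\ell<\lambda$, so that $\ell<N$, and assume the claim for all larger primes up to $\lambda$. Let $\ell'$ be the prime following $\ell$. Then $d(\ell'-\ell)\le\omega$.

If $2\omega\le j\le L-d\ell'-3\omega$, then $j+i\ell\in J_i(\ell')$ for every $i\in K$. Thus $(\varphi_\ell u)(j)=0$ for these $j$. Their number is at least

$$L-d\ell-6\omega+1=d(N-\ell)+T-6\omega+1>d(N-\ell).$$

Now reduce modulo $\ell$. By (VI.2), the sequence $\bar\varphi^{\,\ell}\bar u$ vanishes at the same consecutive points. It is annihilated by $\bar\varphi^{\,N-\ell}$, which has degree $d(N-\ell)$ and a nonzero constant term. By uniqueness, $\bar\varphi^{\,\ell}\bar u$ vanishes on its whole domain. A second use of (VI.2) gives $\varphi_\ell u=0$.

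This relation is now known for $\ell$ and all larger primes, so (VI.5) shows that $B_\ell u$ vanishes on $J_i(\ell)$ for $i\in K$. Moreover, $u$ vanishes on the subinterval $J_i(\ell')$, which has more than $\deg B_\ell$ points. By uniqueness, $u$ vanishes on $J_i(\ell)$. This proves (VI.6).

*Step 5: Periodicity.* Taking $\ell=\ell_*$ and $i=0$, we see that $B_\lambda g$ vanishes on

$$J=[\,\omega,\ L-d\ell_*-3\omega\,].$$

The extreme coefficients of $B_\lambda$ are $\pm1$. Hence there is a sequence $\tilde g:\mathbb Z\to\mathbb Z$ which agrees with $g$ on $J$ and satisfies $B_\lambda\tilde g=0$.

The sequence $\varphi^N\tilde g$ coincides with $\varphi^Ng=0$ on $[\omega,T-d\ell_*-3\omega]$, which has more than $\omega$ points. It is annihilated by $B_\lambda$, so it vanishes on $\mathbb Z$.

The minimal annihilating polynomial $H$ of $\tilde g$ therefore divides both $B_\lambda$ and $\varphi^N$. It has rational coefficients, since $\tilde g$ is integer valued. The roots of $B_\lambda$ are roots of unity of multiplicity at most $D$. Thus the irreducible rational factors of $H$ are cyclotomic polynomials dividing $\varphi$, and $H$ divides $(x^q-1)^D$.

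It follows that $\tilde g$ is a polynomial of degree less than $D$ on each residue class modulo $q$. By (VI.3), each class has at least $3D$ points in $J$, where $\tilde g$ takes at most three values. One value is taken $D$ times, so the polynomial is constant. Hence $\tilde g$ is $q$-periodic. Then $H$ has simple roots, so it divides $\varphi$, and $\varphi\tilde g=0$.

Finally, the restriction of $g-\tilde g$ to $[0,L]$ is annihilated by $\varphi^N$. It vanishes on $J$, which has more than $dN$ points. By uniqueness, $g=\tilde g$ on $[0,L]$. $\square$

**Proof of Theorem 2:** We first remove the noise. Suppose that $Y$ is independent of $(a_1,..,a_j)$. The characteristic function of $R_1$ does not vanish near $0$, so the conditional characteristic functions of $G(S_k)$ given $(a_1,..,a_j)$ all agree near $0$. They are finite exponential sums, so they agree everywhere. Hence $G(S_k)$ is independent of $(a_1,..,a_j)$, and the converse is clear. Thus $r$ does not depend on the noise, and $r\le k$ because $G(S_k)$ is nonconstant.

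(b): If $G$ is parity-like, the law of $G(S_k)$ given $(a_1,..,a_{k-1})$ is constant, so $r=k$. The assertion on $P_e$ is Theorem 1(b).

(a): By Nathanson's theorem [13], there is an integer $b=b(K)\geq0$ such that the support of $S_t$ contains $[b,dt-b]$ for every $t\ge1$. Put

$$C=C_0+2b+1,\qquad t=7d^2\Gamma(k)+C .$$

We assume that $r>t$ and show that $G$ is parity-like. Note that $N:=k-t\ge1$.

Let $f$ be the indicator of a level set of $G$ in the support of $S_k$. Since $f(S_k)$ is independent of $(a_1,..,a_t)$, the quantity

$$(\varphi^Nf)(j)=\mathrm Ef(j+S_N)$$

is constant on the support of $S_t$. Set $L=dk-2b-1$ and $g(j)=f(j+b+1)-f(j+b)$ for $j\in[0,L]$. Then $\varphi^Ng=0$, and

$$L-dN=dt-2b-1\ge7d^3\Gamma(k)+C_0 .$$

By Lemma 1, $g$ extends to a $q$-periodic sequence $\tilde g$ with $\varphi\tilde g=0$. Since $\varphi(1)=1$, the sum of $\tilde g$ over a period is zero. By summation, $f$ agrees on $[b,dk-b]$ with a $q$-periodic function $\tilde f$ such that $\varphi\tilde f$ is constant.

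It remains to treat the two ends. Let $h=f-\tilde f$. The quantity $\mathrm Eh(j+S_N)$ is constant on the support of $S_t$. It vanishes at $j=b$, because $b+S_N\in[b,dk-b]$.

Suppose that $h(j)\ne0$ for some $j<b$ in the support of $S_k$, and take the largest such $j$. It is a sum of at most $b\le t$ nonzero elements of $K$, so it lies in the support of $S_t$. The variable $j+S_N$ stays in the support of $S_k$ and in $[j,dk-b]$. Therefore

$$0=\mathrm Eh(j+S_N)=\pi_0^Nh(j),$$

a contradiction. The upper end is treated in the same way, with $d-a$ in place of $a$.

Thus $f=\tilde f$ on the support of $S_k$, for every level set. The interval $[b,dk-b]$ lies in this support and contains a full period. The functions $\tilde f$ are therefore the indicators of the level sets of a $q$-periodic extension $\tilde G$ of $G$. Since each $\varphi\tilde f$ is constant, the law of $\tilde G(j+a)$ does not depend on $j$. Hence $G$ is parity-like, which proves (III.1). The assertion on $P_e$ is Theorem 1(a).

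If $\varphi$ has no cyclotomic factor, then $q=1$, and every parity-like function is constant on the support of $S_k$. $\square$

**Proof of Corollary 1:** Let $t$ be the smaller of $k$ and the bound (III.1), so that $r\le t$. For a set of indices $U$ with $1\le|U|\le t$, and for $v\in K^U$, put

$$\kappa(U,v)=\mathrm E\Big(y_1\prod_{l\in U}\big(1_{\{a_1^l=v_l\}}-\pi_{v_l}\big)\ \Big|\ \xi\Big).$$

This vanishes when $U$ contains an inactive index. The flips multiply its noiseless value by $1-2\eta$, so it is an integer multiple of $(1-2\eta)w^{-2k}$.

Suppose that $U$ consists of $r$ active indices. Since $y_1$ is independent of any $r-1$ entries of its row, $\kappa(U,v)$ is the covariance of $y_1$ with the indicator of $\{a^l_1=v_l\text{ for all }l\in U\}$. It is therefore nonzero for some $v$.

There are at most $t((d+1)m)^t$ pairs $(U,v)$. By Hoeffding's inequality, the stated number of rows estimates all the $\kappa(U,v)$ within $(1-2\eta)w^{-2k}/3$, with probability at least $1-\delta$. On this event, the active set is the union of the sets $U$ having an estimate of modulus larger than $(1-2\eta)w^{-2k}/2$. $\square$
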